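# On Greedy Policies under Information Asymmetry: Impossibility and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-agent Markov games in which one agent observes the other's action before acting, and ask how close to a Nash equilibrium a pair of greedy (deterministic stationary) policies can be. Tampubolon, Ceribasic and Boche state that two Q-learners reach such a pair with an arbitrarily small equilibrium gap. We show that no algorithm has this guarantee. For every discount factor $\beta$, we construct a game with rewards in $[0,1]$ in which every greedy pair has a gap above $\frac1{1-\beta}-2$, whereas a myopic informed agent always permits a gap of at most $\frac1{1-\beta}-1$. We then determine the best possible guarantee for every compact convex set $D$ of reward vectors. As $\beta\to1$, the worst-case normalized gap converges to the $\ell_\infty$-width of $D$. Hence solving the nearest team or zero-sum game is optimal, including the constant.

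## I. Introduction

*Information asymmetry in learning.* Tampubolon, Ceribasic and Boche [1] consider a localized agent (LA), who sees the state of a system, and a globalized agent (GA), who also sees LA's current action. They propose a Q-learning rule for each agent, called LAQGI and GAQL, and prove that the two rules converge jointly. They further state that the greedy policies of the limit Q-tables form an almost Nash equilibrium, with an error that vanishes with GA's exploration temperature [1, Theorem 6].

*Greedy policies.* A greedy policy is the usual output of a value-based method, and it is optimal for a single agent. With simultaneous moves, matching pennies shows that greedy pairs can be far from equilibrium. Information asymmetry removes this obstruction, because every stage game can be solved by backward induction. One may therefore hope that greedy pairs are at least approximately adequate.

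*Problem formulation.* Every guarantee for greedy post-learning policies is limited by the answer to the following question:

<p align="center"><i>How small an equilibrium gap can greedy policies guarantee under information asymmetry?</i></p>

### Our Contributions

We multiply values by $1-\beta$, so that rewards in $[0,1]$ give gaps in $[0,1]$. As in [1], the equilibrium inequalities are required at every state.

First, for every $\beta$ and every $e<\beta/(2-\beta)$, we give an explicit game in which every greedy pair has a gap larger than $e$ (Theorem 2). A gap of $\beta$ is always achievable. If one agent must reply optimally, then $\beta$ is exactly the best guarantee for the other (Theorem 3). In particular, Theorem 6 of [1] does not hold as stated, and no other learning rule can repair it.

Our main result (Theorem 4) concerns games whose reward vectors lie in an arbitrary compact convex set $D\subset\mathbb R^2$. It characterizes the pairs of tolerances that greedy policies can meet at all common discount factors. For equal tolerances, the threshold is

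$$w(D):=\min_{\|\lambda\|_1=1}\ \max_{p,p'\in D}\ \langle\lambda,p-p'\rangle .$$

The upper bound is a standard perturbation argument. Our contribution is the matching lower bound for every $D$.

### Relation to Prior Works

**Deterministic Stationary Equilibria:** Zero-sum discounted games with perfect information have deterministic stationary optimal policies [2]. In general-sum games, exact equilibria of this kind can fail to exist [3], [4], [5]. The closest example to ours is the two-state stopping game of Solan and Vieille [6]. Rescaled to $[0,1]$, it excludes gaps below $1/2$ for patient agents. We borrow its cycle of preferences as our building block, and show how to stack such blocks so that the gaps accumulate. We know of no earlier work that determines the worst-case gap.

**Complexity of Stationary Equilibria:** Randomized stationary equilibria exist, but are PPAD-hard to approximate in turn-based games [7], [8]. Hansen and Nie [9] prove this for two agents, $\beta=1/2$, and gaps below $(3-2\sqrt2)/288$. Our bounds concern existence within the greedy class and use no complexity assumption.

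**Nearly Cooperative Games:** Friend-or-foe Q-learning [10] treats a game as a team game or as a zero-sum game. Transferring equilibria from a nearby structured game is the idea behind near-potential games [11] and Markov $\alpha$-potential games [12], which include perturbed team games. That approach gives upper bounds on the gap. We show that, for greedy policies and patient agents, it cannot be improved.

### Structure of Our Work

- Section II fixes the model.
- Section III gives the bounds for rewards in $[0,1]$ at every discount factor.
- Section IV gives the exact characterization for general reward sets.
- Section V contains examples, including a direct one for LAQGI-GAQL.
- The Appendix contains the deferred proofs.

### Basic Notions and Notations

LA is agent $1$ and GA is agent $2$. The letters $i,j$ always satisfy $\{i,j\}=\{1,2\}$. For $p,p'\in\mathbb R^2$, we write $p\le p'$ if the inequality holds in both coordinates, and $p\ll p'$ if it is strict in both. Two points form an **increasing pair** if $(p_1-p_1')(p_2-p_2')>0$, and a **decreasing pair** if this product is negative. We put $w_\lambda(D):=\max_{p,p'\in D}\langle\lambda,p-p'\rangle$.

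## II. Model Description

### A. LA-GA Markov Game

A game consists of a finite state set $\mathcal S$, finite action sets $\mathcal A_1,\mathcal A_2$, a reward vector $r=(r_1,r_2):\mathcal S\times\mathcal A_1\times\mathcal A_2\to\mathbb R^2$, a transition kernel $P$, and discount factors $\beta_1,\beta_2\in(0,1)$. We write $\theta_i:=1-\beta_i$.

LA's stationary policy depends on the state. GA's stationary policy depends on the state and on LA's current action. The **normalized value** and the **best-reply value** of a profile $\pi=(\pi_1,\pi_2)$ are

$$v_i^\pi(s):=\theta_i\,\mathbb E_\pi\Big[\sum_{t\ge0}\beta_i^t\,r_i(S_t,A^1_t,A^2_t)\,\Big|\,S_0=s\Big],\qquad b_i^\pi(s):=\max_{\pi_i'}v_i^{(\pi_i',\pi_j)}(s).$$

We omit $\pi$ when it is clear, and write $v=(v_1,v_2)$ and $b=(b_1,b_2)$.

### B. Greedy Almost Equilibria

A profile is **greedy** if both policies are deterministic. Against a deterministic $\pi_j$, agent $i$ faces a finite discounted Markov decision process (MDP) on $\mathcal S$. Thus $b_i$ solves its optimal Bellman equation, and one deterministic policy attains $b_i$ at all states [13, Ch. 6].

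**Definition 1:** *Let $\epsilon=(\epsilon_1,\epsilon_2)\in[0,\infty)^2$. A greedy profile is a **greedy $\epsilon$-equilibrium** if $b(s)\le v(s)+\epsilon$ for all $s\in\mathcal S$.*

*For a nonempty compact convex $D\subset\mathbb R^2$, let $e^*(D,\beta)$ be the infimum of all $e\geq0$ such that every game with rewards in $D$ and $\beta_1=\beta_2=\beta$ has a greedy $(e,e)$-equilibrium.*

### C. Turn-Based Games

We call a game **turn-based** if each agent has two actions and each state has an owner whose action alone determines the reward and the transition. An **absorbing** state is never left and has a constant reward. A greedy profile is **reduced** if GA's action does not depend on LA's action. In a turn-based game, a reduced profile amounts to one action of the owner at each state.

**Lemma 1:**

1. *A turn-based game with a greedy $\epsilon$-equilibrium has a reduced one.*
2. *If a game has no greedy $\epsilon$-equilibrium, this remains true when $P$ is replaced by $(1-\xi)P+\xi\,\mathrm{Uni}(\mathcal S)$, for all small $\xi>0$.*

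*Proof:* For the first statement, let GA play $\pi_2(s,\pi_1(s))$ at $s$ regardless of LA's action. This changes neither $v$ nor $b_2$. It does not increase $b_1$, since LA can reproduce any deviation against the old policy by playing $\pi_1$ at GA's states.

For the second statement, there are finitely many greedy profiles. Each strictly violates an inequality whose two sides are continuous in $P$. ∎

In turn-based games we therefore consider only reduced profiles.

## III. Greedy Profiles – Impossibility Result

In this section the rewards lie in $[0,1]^2$, and the two discount factors are arbitrary.

**Theorem 2:** *Suppose that $\epsilon_i<\beta_i/(2-\beta_i)$ for $i=1,2$. Then there is a turn-based game with rewards in $[0,1]^2$ that has no greedy $\epsilon$-equilibrium.*

*Proof:* The assumption is equivalent to $\beta_i-\theta_i\epsilon_i>\epsilon_i$. We can therefore choose $q\in(0,1)$, and then $n\ge1$, such that

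$$q(1-\theta_1\epsilon_1)>\epsilon_1+\theta_1,\qquad q(\beta_2-\theta_2\epsilon_2)>\epsilon_2,\qquad q^n<\min\{1-\epsilon_1,\ \beta_2-\epsilon_2\}.\tag{1}$$

*The game.* There are three absorbing states $z_{00},z_{01},z_{11}$, with rewards $(0,0),(0,1),(1,1)$. The remaining states are attached to the nodes of a complete binary tree with depths $0,\dots,2n-1$.

Each node has a label $(u_1,t_1;u_2,t_2)$, where $u_1,u_2$ are previously defined states and $t_1,t_2\in(0,1]$. The root has the label $(z_{11},1;z_{01},1)$. Each node contributes two new states, $x$ owned by LA and $y$ owned by GA:

| State | Action | Reward | Next state |
|---|---|---|---|
| $x$ | pass | $(1,0)$ | $y$ |
| $x$ | exit | $(qt_1,1)$ | $u_1$ with probability $q$, otherwise $z_{01}$ |
| $y$ | pass | $(1,0)$ | $x$ |
| $y$ | exit | $(0,qt_2)$ | $u_2$ with probability $q$, otherwise $z_{00}$ |

The two children of the node have the labels $(x,qt_1;u_2,t_2)$ and $(u_1,t_1;y,qt_2)$.

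*An invariant.* Suppose that $\pi$ is a greedy $\epsilon$-equilibrium. Call a node **valid** if its label satisfies

$$v(u_1)=(t_1,1),\quad b_1(u_1)=1,\qquad v(u_2)=(0,t_2),\quad b_2(u_2)\ge\beta_2 .$$

The root is valid. At a valid node, the equilibrium inequalities at $u_1$ and $u_2$ give

$$t_1\ge1-\epsilon_1,\qquad t_2\ge\beta_2-\epsilon_2.\tag{2}$$

We show that a valid node which is not a leaf has a valid child. If $\pi$ exits at $x$, then $v(x)=(qt_1,1)$. If $\pi$ exits at $y$, then $v(y)=(0,qt_2)$. Each owner can also exit and then reply optimally. By (1) and (2), this gives

$$b_1(x)\ge q(\theta_1t_1+\beta_1)\ge q(1-\theta_1\epsilon_1)>\epsilon_1+\theta_1,\tag{3}$$

$$b_2(y)\ge q(\theta_2t_2+\beta_2^2)\ge q(\beta_2-\theta_2\epsilon_2)>\epsilon_2.\tag{4}$$

There are four cases.

- *Both pass.* Then $v_2(y)=0$, so (4) violates the equilibrium condition.
- *LA passes and GA exits.* Then $v_1(x)=\theta_1$, so (3) violates the equilibrium condition.
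- *LA exits and GA passes.* By passing instead, LA would receive $1$ forever. Hence $b_1(x)=1$ and $v(x)=(qt_1,1)$, and the first child is valid.
- *Both exit.* By passing instead, GA would obtain $\beta_2v_2(x)=\beta_2$. Hence $b_2(y)\ge\beta_2$ and $v(y)=(0,qt_2)$, and the second child is valid.

It follows that some leaf is valid. Its label has $t_1=q^{k}$ and $t_2=q^{2n-1-k}$ for some integer $k$. One of the two exponents is at least $n$, which contradicts (1) and (2). ∎

The next theorem shows that very simple policies nearly meet this bound, and that they are exactly optimal when one agent must reply optimally.

**Theorem 3:** *Every game with rewards in $[0,1]^2$ has a greedy $(0,\beta_2)$-equilibrium, in which GA is myopic, and a greedy $(\beta_1,0)$-equilibrium. Conversely, if*

$$\frac{2\epsilon_i}{\beta_i\theta_i}+\frac{\epsilon_j}{\beta_j}<1\tag{5}$$

*for some ordering $(i,j)$, then some five-state turn-based game with rewards in $[0,1]^2$ has no greedy $\epsilon$-equilibrium.*

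We defer the proof to Subsection VII-A.

**Remark 1:** For a common discount factor, Theorems 2 and 3 read as follows in the unnormalized units of [1]:

$$\frac1{1-\beta}-\frac2{2-\beta}\ \le\ \frac{e^*([0,1]^2,\beta)}{1-\beta}\ \le\ \frac1{1-\beta}-1 .$$

The two sides differ by less than one reward unit, however long the horizon. In particular, there is a game in which every greedy profile has a state where some agent collects less than $2$, although she could collect more than $\frac1{1-\beta}-2$.

**Remark 2:** By Lemma 1, we may take all transition probabilities in these games to be positive. With the learning rates $1/(t+1)$, the Q-tables of LAQGI and GAQL stay bounded. At any fixed Boltzmann temperature, each triple $(s,a_1,a_2)$ then occurs at each step $t\ge1$ with conditional probability bounded away from zero. By martingale convergence, the summability conditions of [1] hold almost surely.

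Theorem 6 of [1] would thus yield greedy $(e,0)$-equilibria for arbitrarily small $e>0$, and these do not exist. Example 3 locates the error. Our results do not contradict the convergence theorems of [1] or its existence theorem for randomized equilibria.

## IV. Optimality Analysis of Scalarization

In this section $\beta_1=\beta_2=\beta$. If all reward vectors lie on a line, each agent maximizes or minimizes the same scalar reward, and an exact greedy equilibrium exists. For a general reward set, one can move the rewards onto a line and solve the resulting game. We call this **scalarization**. Our main theorem states that no method does better for patient agents.

**Theorem 4:** *Let $D\subset\mathbb R^2$ be nonempty, compact and convex, and let $\epsilon\in[0,\infty)^2$. Consider the condition*

$$w_\lambda(D)\le|\lambda_1|\epsilon_1+|\lambda_2|\epsilon_2\quad\text{for some }\lambda\in\mathbb R^2\setminus\{0\}.\tag{6}$$

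1. *If (6) holds, then for every $\beta$, every game with rewards in $D$ has a greedy $\epsilon$-equilibrium.*
2. *If (6) fails, then there is one turn-based game with rewards in $D$ that has no greedy $\epsilon$-equilibrium for any $\beta$ sufficiently close to $1$.*

*In particular, $e^*(D,\beta)\le w(D)$ for all $\beta$, and*

$$\lim_{\beta\to1}e^*(D,\beta)=w(D).$$

The construction of Theorem 2 is not enough for the second statement. It needs a rectangle inside $D$, and the largest such rectangle can be too small (Example 2). We therefore stack all possible blocks, and study the set of values that an almost equilibrium would generate.

Call a turn-based game **terminal** if an absorbing state is reached almost surely, from every state and under every greedy profile. Its **limit values** are defined as follows: $v(s)$ is the expected reward of the absorbing state reached, and $b_i(s)$ is the maximum of $v_i(s)$ over agent $i$'s deterministic policies.

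These are the limits of the discounted quantities as $\beta\to1$, whatever the rewards at non-absorbing states. One policy attains $b_i$ at all states, because one of the finitely many deterministic policies is optimal along a sequence $\beta\to1$.

**Proposition 5:** *Suppose that $p^{sw},p^{ne},p^{nw},p^{se}\in\mathbb R^2$ satisfy*

$$p^{ne}-p^{sw}\gg\epsilon,\qquad p^{se}_1-p^{nw}_1>\epsilon_1,\qquad p^{nw}_2-p^{se}_2>\epsilon_2.\tag{7}$$

*Then some terminal game with four absorbing states, carrying these rewards, has no greedy $\epsilon$-equilibrium with respect to the limit values.*

To prove this, we define nested terminal games $G_0,G_1,\dots$ with state sets $\mathcal S_0\subset\mathcal S_1\subset\cdots$. The set $\mathcal S_0$ consists of the four absorbing states. Let $\mathcal P_n$ be the finite set of distributions on $\mathcal S_n$ whose probabilities are multiples of $1/(n+1)$, and let $\delta_n:=1/(n+2)$.

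The game $G_{n+1}$ arises from $G_n$ by adding one **block** for each ordering $(i,j)$ and each triple $(\mu_X,\mu_Y,\mu_N)\in\mathcal P_n^3$. A block has two new states:

| State | Owner | Next state after "exit" | Next state after "pass" |
|---|---|---|---|
| $x$ | $i$ | drawn from $\mu_X$ | $y$ |
| $y$ | $j$ | drawn from $\mu_Y$ | drawn from $\mu_N$ with probability $\delta_n$, otherwise $x$ |

Assume, for a contradiction, that every $G_n$ has a greedy $\epsilon$-equilibrium. Play never leaves $\mathcal S_m$, so an $\epsilon$-equilibrium of $G_n$ restricts to one of $G_m$ for $m\le n$. By König's lemma, there is a single profile $\pi$ on $\bigcup_n\mathcal S_n$ whose restriction to each $G_n$ is a greedy $\epsilon$-equilibrium. Let

$$K:=\overline{\operatorname{conv}}\Big\{(v^\pi(s),b^\pi(s)):\ s\in\bigcup_n\mathcal S_n\Big\}\subset\mathbb R^2\times\mathbb R^2.\tag{8}$$

This set is compact and convex, and every $(v,b)\in K$ satisfies $v\le b\le v+\epsilon$.

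**Definition 2:** *Let $K\subset\mathbb R^2\times\mathbb R^2$ be compact. A point $(v,b)\in K$ is **maximal** if there is no $(v,b')\in K$ with $b'\ge b$ and $b'\ne b$. Let $M(K)$ be the set of second components of maximal points. Three points $X,Y,N\in\mathbb R^2$ form a **cyclic triple** if, for some ordering $(i,j)$,*

$$Y_i<X_i<N_i\qquad\text{and}\qquad N_j<Y_j<X_j.\tag{9}$$

By compactness, for every $(v,b)\in K$ there is a maximal $(v,b')$ with $b'\ge b$. The pattern (9) is the preference pattern of the example in [6]. We apply it to best-reply values instead of payoffs.

**Lemma 6:** *For the set $K$ in (8), $M(K)$ contains no cyclic triple.*

**Lemma 7:** *Let $K\subset\mathbb R^2\times\mathbb R^2$ be compact and convex. If $M(K)$ contains an increasing pair and a decreasing pair, then it contains a cyclic triple.*

Both lemmas are proved in Subsection VII-B.

*Proof of Proposition 5:* For each of the four absorbing rewards $p$, we have $(p,p)\in K$. Choose a maximal point $(p,B(p))\in K$. Then $p\le B(p)\le p+\epsilon$. By (7), the points $B(p^{sw}),B(p^{ne})$ form an increasing pair, and $B(p^{nw}),B(p^{se})$ form a decreasing pair. Lemma 7 now contradicts Lemma 6. Hence some $G_n$ has no greedy $\epsilon$-equilibrium. ∎

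*Proof of Theorem 4:* Suppose that $\lambda$ satisfies (6). Put $c:=\min_{p\in D}\langle\lambda,p\rangle$ and $L:=|\lambda_1|\epsilon_1+|\lambda_2|\epsilon_2$. Define $\zeta:=(\langle\lambda,r\rangle-c)/L$ if $L>0$, and $\zeta:=0$ otherwise. By (6), $\zeta$ takes values in $[0,1]$, and the rewards

$$\tilde r_i:=r_i-\operatorname{sgn}(\lambda_i)\,\epsilon_i\,\zeta$$

satisfy $\langle\lambda,\tilde r\rangle=c$. Thus $\tilde r=c\lambda/\|\lambda\|_2^2+\rho\,d$ for a scalar reward $\rho$, where $d:=(-\lambda_2,\lambda_1)$.

Let $\operatorname{opt}^i$ denote $\max$ if $d_i\ge0$, and $\min$ otherwise. The right-hand side of

$$Q(s,a_1,a_2)=\rho(s,a_1,a_2)+\beta\sum_{s'}P(s'|s,a_1,a_2)\operatorname{opt}^1_{a_1'}\operatorname{opt}^2_{a_2'}Q(s',a_1',a_2')\tag{10}$$

is a $\beta$-contraction in $Q$, so (10) has a unique solution. Let $\pi_2(s,a_1)$ attain the inner optimum and $\pi_1(s)$ the outer one.

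The function $\operatorname{opt}^1\operatorname{opt}^2Q$ solves the Bellman equation of the MDP in which agent $i$ optimizes $\rho$ against $\pi_j$, and $\pi_i$ attains the optimum in that equation. Hence $\pi$ is an exact equilibrium for $\tilde r$. Since $r_i-\tilde r_i$ takes values in an interval of length at most $\epsilon_i$, the normalized gain of any deviation under $r_i$ is at most $\epsilon_i$. This proves the first statement.

Now suppose that (6) fails. Then $\langle\lambda,(\epsilon_1,\pm\epsilon_2)\rangle<w_\lambda(D)$ for all $\lambda\neq0$. Since $\lambda\mapsto w_\lambda(D)$ is the support function of $D-D$, both points $(\epsilon_1,\pm\epsilon_2)$ lie in the interior of $D-D$. Therefore $D$ contains four points satisfying (7).

Take the game of Proposition 5, and give its non-absorbing states any reward in $D$. Each of its finitely many greedy profiles strictly violates an equilibrium inequality for the limit values. These violations persist for all $\beta$ close to $1$, which proves the second statement.

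Finally, for $\epsilon=(e,e)$, condition (6) says exactly that $e\ge w(D)$. ∎

**Remark 3:** Equation (10) is the sequential-move version of the equation behind friend-or-foe Q-learning [10], applied to $\rho$. Solving it uses both agents' rewards. The lower bound holds whatever information and computing power the agents have.

## V. Examples

**Example 1 (Nearly common or nearly opposed interests):** Suppose that $D$ is centrally symmetric. After a translation, $D-D=2D$. By the definition of $w(D)$, the four points $(\pm w(D),\pm w(D))$ lie in $D-D$. Hence $D$ contains an axis-parallel square of side $w(D)$. Rescaling Theorem 2 and applying Theorem 4 gives, for every $\beta$,

$$\frac{\beta}{2-\beta}\,w(D)\ \le\ e^*(D,\beta)\ \le\ w(D).$$

In particular, consider rewards in $[0,1]^2$ with $|r_1-r_2|\le\delta\le1$. Here $w(D)=\delta$, because $D$ contains a square of side $\delta$ and $w_{(1,-1)}(D)=2\delta$. Jointly maximizing $r_1+r_2$ gives an unnormalized gap of at most $\delta/(1-\beta)$. No method with greedy output improves this guarantee by more than $2\delta$. The same holds for $|r_1+r_2-1|\le\delta$, using the zero-sum game with reward $r_1-r_2$.

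**Example 2 (An asymmetric reward set):** Let $D$ be the triangle with vertices $(0,0),(1,1),(1,-1)$. Its largest axis-parallel square has side $2/3$. However, $w(D)=1$, since $(1,\pm1)\in D-D$ and $w_{(1,0)}(D)=1$. Theorem 4 gives $e^*(D,\beta)\to1$, while Theorem 2 gives only $2/3$ in the limit.

**Example 3 (LAQGI-GAQL with a common reward):** GAQL converges to Q-functions $\tilde Q_{a_1}$ that are optimal when LA repeats $a_1$ forever [1, Theorem 2]. The proof of [1, Lemma 5] treats $\tilde Q_{\pi_1(s)}(s,\cdot)$ as the optimal Q-function against $\pi_1$. But its continuation term contains $\tilde Q_{\pi_1(s)}(s',\cdot)$, whereas the Bellman equation requires $\tilde Q_{\pi_1(s')}(s',\cdot)$.

The difference matters even with a common reward and a common $\beta$. Let $m\ge2$, $\mathcal A_1=\{1,\dots,m\}$, and $\frac{1-\beta}{1-\beta^m}<h<1$. The states $c_1,\dots,c_m$ follow one another cyclically. The reward at $c_k$ is $1$ if LA plays $k$, and $0$ otherwise. At a further state $s_0$, with reward $0$, GA chooses between moving to $c_1$ and moving to an absorbing state with reward $h$.

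Every constant LA action gives $c_1$ a normalized value below $h$, so GAQL's greedy policy chooses the absorbing state. LAQGI's greedy policy plays $k$ at $c_k$, so the true value of $c_1$ is $1$. GA's gap at $s_0$ is therefore $\beta(1-h)$, which can be arbitrarily close to $\beta^2$. The relevant comparisons are strict, so they survive the perturbation in Remark 2.

**Example 4 (Common reward, different patience):** The first statement of Theorem 4 needs the common discount factor. Fix $\kappa>1$ and

$$0\le e<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=2u-1,\qquad\text{where }u:=\frac{\sqrt\kappa}{\sqrt\kappa+1}.$$

Apply Proposition 5 with $\epsilon=(e,e)$ and the four points $(0,0),(1,1),(1-u,u),(u,1-u)$. Give the non-absorbing states the reward $0$, and let $\theta_1=\kappa\theta_2$.

Replace the absorbing state $(u,1-u)$ by a state that pays $1$ to both agents and moves to the absorbing state $(0,0)$ with probability $\sigma:=\sqrt\kappa\,\theta_2$ per step. Its value to agent $i$ is $\theta_i/(\theta_i+\beta_i\sigma)$, so its value vector tends to $(u,1-u)$ as $\theta_2\to0$. Replace $(1-u,u)$ in the same way, with $0$ and $1$ interchanged.

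As $\theta_2\to0$, the values of all greedy profiles converge to the limit values of the terminal game. For small $\theta_2$, we obtain a game with identical rewards in $[0,1]$ and no greedy $(e,e)$-equilibrium. The bound on $e$ tends to $1$ as $\kappa\to\infty$.

## VI. Conclusion and Future Work

Observing the opponent's action does not make greedy policies approximately optimal. For rewards in $[0,1]$, no method improves the worst-case guarantee of a myopic GA by as much as one reward unit. For a convex reward set and equally patient agents, the best guarantee as $\beta\to1$ is its width, and scalarization attains it.

We have not determined $e^*([0,1]^2,\beta)$ within the interval $[\beta/(2-\beta),\beta]$, nor the rate of convergence in Theorem 4 for asymmetric $D$. The games in Theorems 2 and 4 are large, and the dependence of the gap on the number of states is open. So is the best guarantee when the equilibrium inequalities are required only from one initial distribution.

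## VII. Appendix

### A. Missing Proofs in Section III

*Proof of Theorem 3:* For the $(0,\beta_2)$-equilibrium, let $\pi_2(s,a_1)$ maximize $r_2(s,a_1,\cdot)$, and let LA reply optimally. GA cannot increase her first reward, and the later rewards have total normalized weight $\beta_2$.

For the $(\beta_1,0)$-equilibrium, let $\pi_1(s)$ maximize $\min_{a_2}r_1(s,\cdot,a_2)$. After $a_1=\pi_1(s)$, let GA follow a deterministic best reply to $\pi_1$. After any other $a_1$, let her minimize $r_1(s,a_1,\cdot)$. GA's gap is zero. LA's first reward is at least $\max_{a_1}\min_{a_2}r_1(s,a_1,a_2)$, and any other action gives at most this amount. Hence LA's gap is at most $\beta_1$.

For the converse, use (5) to choose $\delta$ with

$$\frac{2\epsilon_i}{\beta_i\theta_i}<\delta<1-\frac{\epsilon_j}{\beta_j}.$$

The states are $x,y_0,y_1,z_0,z_1$. For $k\in\{0,1\}$, the rewards and transitions are:

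| State | Owner | Action | $r_i$ | $r_j$ | Next state |
|---|---|---|---|---|---|
| $x$ | $j$ | $k$ | $k$ | $0$ | $y_k$ |
| $y_k$ | $i$ | leave | $1/2$ | $k$ | $z_k$ |
| $y_k$ | $i$ | return | $1/2$ | $1-k$ | $x$ with probability $\delta$, otherwise $z_{1-k}$ |
| $z_k$ | (absorbing) | any | $1/2$ | $k$ | $z_k$ |

At either $y_k$, leaving gives agent $i$ exactly $1/2$. Suppose that a greedy $\epsilon$-equilibrium exists.

If it plays $1$ at $x$, returning gives agent $i$ at least $1/2+\beta_i\theta_i\delta/2>1/2+\epsilon_i$. She therefore returns at both states. Then $v_j(x)=0$, while playing $0$ gives agent $j$ at least $\beta_j(1-\delta)>\epsilon_j$.

If it plays $0$ at $x$, returning gives agent $i$ at most $1/2-\beta_i\theta_i\delta/2<1/2-\epsilon_i$. She therefore leaves at both states. Then $v_j(x)=0$, while playing $1$ gives agent $j$ the value $\beta_j>\epsilon_j$.

Both cases contradict the equilibrium condition. ∎

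### B. Missing Proofs in Section IV

*Proof of Lemma 6:* For a finitely supported distribution $\mu$, let $v(\mu)$ and $b(\mu)$ denote the $\mu$-averages of $v^\pi$ and $b^\pi$. Every point of $K$ is a limit of points $(v(\mu^n),b(\mu^n))$ with $\mu^n\in\mathcal P_n$. Indeed, finite convex combinations are dense in $K$, their supports lie in $\mathcal S_n$ for all large $n$, and their weights can be rounded.

Suppose that $(v^X,X),(v^Y,Y),(v^N,N)$ are maximal points satisfying (9) for the ordering $(i,j)$. Approximate them in this way by $\mu_X^n,\mu_Y^n,\mu_N^n\in\mathcal P_n$. Let $x_n,y_n$ be the states of the corresponding block. After passing to a subsequence, the actions of $\pi$ at $(x_n,y_n)$ do not depend on $n$.

Starting from a state $z$ of the block, the play enters $\mathcal S_n$ almost surely. Call the distribution of the first state reached in $\mathcal S_n$ the entry law. After entry, an agent can follow a policy that is optimal at all states of $\mathcal S_n$. This gives two facts:

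- If the entry law under $\pi$ is $\mu$, then $v(z)=v(\mu)$ and $b(z)\ge b(\mu)$.
- If agent $l$ obtains the entry law $\mu'$ by switching her action in the block, then $b_l(z)\ge b_l(\mu')$.

We apply them as follows.

| Actions at $(x_n,y_n)$ | $z_n$ | $\mu$ | $l$ | $\mu'$ | Inequality from (9) |
|---|---|---|---|---|---|
| pass, pass | $y_n$ | $\mu_N^n$ | $j$ | $\mu_Y^n$ | $Y_j>N_j$ |
| pass, exit | $x_n$ | $\mu_Y^n$ | $i$ | $\mu_X^n$ | $X_i>Y_i$ |
| exit, exit | $y_n$ | $\mu_Y^n$ | $j$ | $(1-\delta_n)\mu_X^n+\delta_n\mu_N^n$ | $X_j>Y_j$ |
| exit, pass | $x_n$ | $\mu_X^n$ | $i$ | $\mu_N^n$ | $N_i>X_i$ |

Let $(\bar v,\bar b)\in K$ be a limit point of $(v(z_n),b(z_n))$. In the first row, $\bar v=v^N$, $\bar b\ge N$, and $\bar b_j\ge Y_j>N_j$. This contradicts the maximality of $(v^N,N)$. In the same way, using $\delta_n\to0$, the second and third rows contradict the maximality of $(v^Y,Y)$. The fourth row contradicts that of $(v^X,X)$. ∎

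*Proof of Lemma 7:* Write $M:=M(K)$, and suppose that $M$ has no cyclic triple. Call $b\in M$ **dominated** if $b\ll b'$ for some $(v',b')\in K$, where $v'$ is arbitrary.

*Step 1: No member of a decreasing pair in $M$ is dominated.* Let $Y,N\in M$ form a decreasing pair, and choose $(i,j)$ so that $Y_i<N_i$ and $Y_j>N_j$. Let $(v,Y)$ be maximal, and suppose that $(v',b')\in K$ satisfies $b'\gg Y$.

For $t\in(0,1]$, convexity gives a maximal point $((1-t)v+tv',X^t)$ with

$$X^t\ge(1-t)Y+tb'\gg Y.$$

Every limit point $X$ of $X^t$ as $t\to0$ satisfies $(v,X)\in K$ and $X\ge Y$. By maximality, $X=Y$. Thus $X^t\to Y$, and for small $t$ we have

$$Y_i<X_i^t<N_i\qquad\text{and}\qquad N_j<Y_j<X_j^t.$$

This is a cyclic triple, a contradiction.

*Step 2: A gap separates the dominated points from the others.* Fix a decreasing pair $A,Z\in M$, and let $C$ be their coordinatewise minimum. Put

$$\psi(b):=\max_{l=1,2}(b_l-C_l),\qquad g:=\tfrac12\min_{l=1,2}|A_l-Z_l|>0.$$

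Suppose that $b\in M$ is not dominated. By convexity, $(A+Z)/2$ is the second component of a point of $K$. Hence $b_l\ge(A_l+Z_l)/2$ for some $l$, and so $\psi(b)\ge g$.

Suppose that $b\in M$ is dominated. By Step 1, it does not form a decreasing pair with $A$, so $b\le A$ or $b\ge A$. The latter would make $A$ dominated, contrary to Step 1. Hence $b\le A$, and likewise $b\le Z$. This gives $\psi(b)\le0$.

*Step 3: Convexity excludes the gap.* Let $W\in M$ be the smaller member of an increasing pair. Then $W$ is dominated. Choose maximal points $(v^0,W)$ and $(v^1,A)$. For $t\in[0,1]$, define

$$f_l(t):=\max\{b_l:((1-t)v^0+tv^1,b)\in K\},\qquad \varphi(t):=\max_{l=1,2}\,(f_l(t)-C_l).$$

Since $K$ is compact and convex, each $f_l$ is finite, concave and upper semicontinuous on $[0,1]$, and hence continuous. Thus $\varphi$ is continuous.

The number $\varphi(t)$ is the maximum of $\psi(b)$ over the points of $K$ with first component $(1-t)v^0+tv^1$. As $\psi$ is nondecreasing, this maximum is attained at a maximal point. By Step 2, $\varphi$ takes no value in $(0,g)$.

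We have $\varphi(1)\ge\psi(A)\ge g$. Moreover, $(v^0,W)$ is the only maximal point with first component $v^0$. Indeed, the second component of any other would form a decreasing pair with the dominated point $W$, contrary to Step 1. Therefore $\varphi(0)=\psi(W)\le0$. This contradicts the intermediate value theorem. ∎
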